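# An elementary proof of consistency for the Robbins–Monro algorithm in NAR processes with Markov switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restoration-estimation algorithm of Fermín, Ríos and Rodríguez for kernel estimation in autoregressions with a hidden Markov regime. We give a short proof of their theorem that the averaged iterates converge almost surely to a critical point of the mean contrast. The proof expands the square and the cube of the error. It uses no martingale convergence theorem and no result from stochastic approximation, and it dispenses with the original compactness hypothesis. The statement presupposes a single mean contrast, and we treat both the case where this contrast is fixed and the case where it is a limit. An example shows that, with no such presupposition, the averages can fail to converge.

## 1. Introduction

Regressions and autoregressions driven by an unobserved Markov chain go back to Goldfeld and Quandt (1973) [10] and Hamilton (1989) [11]. The nonlinear version, known as the MS-NAR process, is

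$$Y_k=r_{X_k}(Y_{k-1})+e_k. \tag{1.1}$$

Here $\{X_k\}$ is a Markov chain on $\{1,\dots,m\}$ with transition matrix $A$, the $e_k$ are i.i.d. with density $\Phi$, and $Y_0$, $\{X_k\}$, $\{e_k\}$ are independent. For parametric functions $r_i$, the likelihood theory is developed in Douc *et al.* (2004) [5].

Fermín, Ríos and Rodríguez (2014) [7] estimate $(r_1(y),\dots,r_m(y))$ nonparametrically. Their algorithm alternates a simulation of the hidden regimes with a gradient step of size $\gamma_t$ on a local least-squares potential $U$. Let $\bar\theta^t$ be the average of the first $t$ iterates, and let $u$ be the mean of $U$ over the simulated regimes. Their main result [7, Theorem 3.1] assumes that $\sum\gamma_t=\infty$, that $\sum\gamma_t^2<\infty$, and that $\{\bar\theta^t\}$ has compact closure in the parameter set $\Theta$. It concludes that, almost surely,

$$\nabla u(\bar\theta^t)\to0,\qquad \bar\theta^t\to\theta^*,\qquad \nabla u(\theta^*)=0. \tag{1.2}$$

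The sample is fixed and $t\to\infty$. The behaviour for growing sample size is a separate question, which we do not consider.

The proof in [7] shows that the accumulated noise is a convergent martingale, and then appeals to a general theorem on stochastic gradient algorithms in Cappé *et al.* (2005) [3, Theorem 11.3.2]. The sequel [8] quotes the result from that work. The shortest alternatives we know come from the general theory. One is the supermartingale method of Gladyshev (1965) [9] and Robbins and Siegmund (1971) [17]. Another combines convergence of the noise series with a Kronecker-type lemma, as in Karandikar *et al.* (2025) [13]. Each of these routes obtains the almost sure limit from a martingale convergence theorem.

We show that no such theorem is needed. A small gradient step for $U$ is a convex combination of the current value and the observations. Hence the error $z_t$ in each coordinate is bounded and moves by $O(\gamma_t)$. Expanding $z_t^2$ gives $\sum\gamma_tz_{t-1}^2<\infty$, and this makes the increments of $z_t^3$ absolutely summable. The only limit theorem of integration involved is monotone convergence.

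The ingredients have earlier sources. The expansion of the square is the computation of Robbins and Monro (1951) [16]. The principle that weighted summability and small increments force convergence appears in Alber *et al.* (1998) [1], and is applied to stochastic algorithms by Mairal (2013) [14] and Orabona (2020) [15]. It is usually proved by contradiction, through crossings of an interval, as in Bertsekas and Tsitsiklis (2000) [2]. The cube reduces that argument to one line. It is a discrete form of the device behind Tao's (1997) [19] variant of Barbălat's lemma; see also Farkas and Wegner (2016) [6]. Our contribution is to observe that these elementary steps give the whole theorem.

One point in the statement needs care. In [7], $u$ is defined as the conditional mean of $U$ given the past, and is used as the same function at every iteration. Theorem 3.1 below proves (1.2) in that setting. The simulation law, however, is updated along with the iterates. In a second reading, suggested by [7, (3.6)] and [8, Remark 3.3], this law has a limit and $u$ is the contrast of the limit. Theorem 3.2 covers that reading. Some such convention is indispensable: by Proposition 4.1, the step and compactness hypotheses alone do not make $\bar\theta^t$ converge.

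Section 2 fixes the notation. Section 3 describes the algorithm and contains the complete proof of the main theorem. Section 4 presents the example. The two complementary results, which the main proof does not use, are proved in Appendix A.

## 2. Preliminary

### 2.1. The potential

Fix observations $Y_{0:n}=(Y_0,\dots,Y_n)$, a point $y$, a bandwidth $h>0$ and a kernel $K\ge0$. Put

$$w_k=\frac1{nh}K\Big(\frac{y-Y_{k-1}}h\Big),\qquad W=\sum_{k=1}^nw_k,\qquad M=\max_{1\le k\le n}|Y_k|.$$

For a path $x\in\{1,\dots,m\}^n$ and $\theta\in\mathbb R^m$, the potential is

$$U(x,\theta)=\sum_{k=1}^n\sum_{i=1}^m w_k\,\mathbf 1_{\{x_k=i\}}\,(Y_k-\theta_i)^2. \tag{2.1}$$

Our theorems use only that $w_k\ge0$. They therefore also hold if the factor $1/(nh)$ or an end term of the sum is omitted, as in some formulas of [7].

We have $\partial U/\partial\theta_i=2\big(\hat f_i(x)\theta_i-\hat g_i(x)\big)$, where

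$$\hat f_i(x)=\sum_{k}w_k\mathbf 1_{\{x_k=i\}},\qquad \hat g_i(x)=\sum_{k}w_kY_k\mathbf 1_{\{x_k=i\}}.$$

These coefficients satisfy

$$0\le\hat f_i\le W,\qquad |\hat g_i|\le M\hat f_i. \tag{2.2}$$

The Nadaraya–Watson estimator attached to $x$ has components $\hat g_i(x)/\hat f_i(x)$, with the value $0$ when $\hat f_i(x)=0$.

### 2.2. Mean contrasts

Let $X$ be a random path with marginals $p_{k,i}=\mathbb P(X_k=i)$. Its mean contrast is

$$u(\theta)=\mathbb E\,U(X,\theta)=\sum_{k=1}^n\sum_{i=1}^m w_k\,p_{k,i}\,(Y_k-\theta_i)^2. \tag{2.3}$$

Thus

$$\frac{\partial u}{\partial\theta_i}=2(f_i\theta_i-g_i),\qquad f_i=\mathbb E\hat f_i(X),\quad g_i=\mathbb E\hat g_i(X). \tag{2.4}$$

The pair $(f_i,g_i)$ is determined by $u$ and also satisfies (2.2). In particular, $\partial u/\partial\theta_i$ vanishes identically when $f_i=0$.

## 3. Main results

### 3.1. Restoration-estimation Robbins–Monro algorithm

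The algorithm of [7] updates a pair $\psi^t=(\theta^t,A^t)$.

**Step 0.** Choose a path $X^0$. Let $\theta^0$ be its Nadaraya–Watson estimator and $A^0$ its matrix of transition frequencies.

Then repeat the following for $t\ge1$.

**Step R.** Draw a path $X^t$ from the law of the regimes given $Y_{0:n}$, computed with the parameter $\psi^{t-1}$.

**Step E.** Let $A^t$ be the matrix of transition frequencies of $X^t$, and set $\theta^t=\theta^{t-1}-\gamma_t\nabla_\theta U(X^t,\theta^{t-1})$. In coordinates,

$$\theta_i^t=\big(1-2\gamma_t\hat f_i(X^t)\big)\,\theta_i^{t-1}+2\gamma_t\,\hat g_i(X^t). \tag{3.1}$$

**Step A.** Form the average $\bar\theta^t=t^{-1}\sum_{s=1}^t\theta^s$.

Throughout, probabilities are conditional on $Y_{0:n}$ and $X^0$, and constants may depend on them. Let $\mathcal F_t=\sigma(X^1,\dots,X^t)$. We use the following conditions.

**G1** The steps $\gamma_t$ are positive numbers with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

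**H1** There is a contrast $u$ such that $\mathbb E\big(U(X^t,\theta)\mid\mathcal F_{t-1}\big)=u(\theta)$ for all $t\ge1$ and all $\theta$.

Condition H1 is the identity that defines $u$ in [7], just before Lemma 3.1 there. It holds, for instance, when the paths are restored under a fixed parameter value.

### 3.2. Consistency

**Theorem 3.1.** *Assume G1 and H1. Put $\theta_i^*=g_i/f_i$ if $f_i>0$, and $\theta_i^*=\theta_i^0$ if $f_i=0$. Then $\nabla u(\theta^*)=0$ and, almost surely,*

$$\theta^t\to\theta^*,\qquad \bar\theta^t\to\theta^*,\qquad \nabla u(\bar\theta^t)\to0.$$

*Proof.* By (2.4), $\nabla u$ is continuous and vanishes at $\theta^*$. Since averaging preserves limits, it suffices to prove that $\theta_i^t\to\theta_i^*$ a.s. for each $i$.

If $f_i=0$, the nonnegative variable $\hat f_i(X^t)$ has mean zero. Then $\hat f_i(X^t)=\hat g_i(X^t)=0$ a.s., and $\theta_i^t$ never moves. Suppose therefore that $f_i>0$, and write $z_t=\theta_i^t-\theta_i^*$ and $d_t=z_t-z_{t-1}$.

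*The bound.* By (3.1) and (2.2),

$$|\theta_i^t|\le\big|1-2\gamma_t\hat f_i(X^t)\big|\,|\theta_i^{t-1}|+2\gamma_t\hat f_i(X^t)\,M.$$

So $\max(|\theta_i^t|,M)$ does not increase at a step with $2\gamma_tW\le1$. At each of the finitely many other steps, it grows by a factor of at most $1+4\gamma_tW$. Hence $\theta_i^t$ is bounded by a constant, and by (3.1) there is a constant $B$ with

$$|z_t|\le B,\qquad |d_t|\le B\gamma_t. \tag{3.2}$$

*The square.* By H1, $\mathbb E(d_t\mid\mathcal F_{t-1})=2\gamma_t(g_i-f_i\theta_i^{t-1})=-2f_i\gamma_tz_{t-1}$. Taking expectations in $z_t^2=z_{t-1}^2+2z_{t-1}d_t+d_t^2$ gives

$$4f_i\,\gamma_t\,\mathbb Ez_{t-1}^2\le\mathbb Ez_{t-1}^2-\mathbb Ez_t^2+B^2\gamma_t^2.$$

Summing over $t$, we get $4f_i\,\mathbb E\sum_t\gamma_tz_{t-1}^2\le z_0^2+B^2\sum_t\gamma_t^2<\infty$. Therefore

$$\sum_t\gamma_tz_{t-1}^2<\infty\quad\text{a.s.} \tag{3.3}$$

*The cube.* By (3.2),

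$$|z_t^3-z_{t-1}^3|=\big|3z_{t-1}^2d_t+(z_t+2z_{t-1})d_t^2\big|\le3B\gamma_tz_{t-1}^2+3B^3\gamma_t^2.$$

Whenever (3.3) holds, the right side is summable. Then $z_t^3$ converges, and so does $z_t$. Since $\sum_t\gamma_t=\infty$, (3.3) forces the limit to be $0$. ∎

**Remark 3.1.** Compactness was not assumed. If the closure of $\{\bar\theta^t\}$ lies in $\Theta$, as in [7], then its limit $\theta^*$ belongs to $\Theta$.

We now drop H1 and allow the law of $X^t$ to depend on the past in any way. Put $p_{k,i}^t=\mathbb P(X_k^t=i\mid\mathcal F_{t-1})$, and let $f_i^t,g_i^t$ be the corresponding coefficients in (2.4). Let $\Omega_0$ be the event that every $p_{k,i}^t$ converges as $t\to\infty$. On $\Omega_0$, define $u$, $f_i$ and $g_i$ from the limits, which may be random.

**Theorem 3.2.** *Assume G1. Almost surely on $\Omega_0$, the following statements hold.*

*i) $\nabla u(\bar\theta^t)\to0$, and $\theta_i^t\to g_i/f_i$ for every $i$ with $f_i>0$.*

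*ii) If $\sum_t\gamma_tf_i^t<\infty$ for every $i$ with $f_i=0$, then $\theta^t$ and $\bar\theta^t$ converge to a point $\theta^*$ with $\nabla u(\theta^*)=0$.*

The proof uses the same three steps and is given in Appendix A.

**Remark 3.2.** The condition in ii) is empty when all the $f_i$ are positive. It also holds when the restoration laws converge geometrically, as asserted in [7, (3.6)], since $f_i^t$ then decays geometrically whenever $f_i=0$. Under that estimate we therefore obtain all of (1.2). If instead $\psi^*=\lim\psi^t$ is assumed to exist, as in [8], and the restoration law is continuous at $\psi^*$, then (1.2) follows from i).

## 4. An example

We show that the restoration laws need not stabilize on their own. For an initial distribution $\lambda$, Step R gives the path $x$ a probability proportional to

$$\lambda_{x_1}\prod_{k=2}^nA^{t-1}_{x_{k-1}x_k}\prod_{k=1}^n\Phi\big(Y_k-\theta^{t-1}_{x_k}(Y_{k-1})\big). \tag{4.1}$$

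Here $\theta^t(y')$ is the iterate (3.1) at the point $y'$, computed with the same restored paths. We take $\lambda$ uniform.

**Proposition 4.1.** *There are an MS-NAR model with three regimes and a smooth positive noise density, a choice of $n,K,h,y,X^0$, and steps satisfying G1, with the following property. For all data in a set of positive probability, the sequence $\{\bar\theta^t\}$ produced with (4.1) is bounded, and with probability at least $1/2$ it has no limit.*

The compactness hypothesis of [7] holds here with $\Theta=\mathbb R^3$. In view of Remark 3.2, the estimate [7, (3.6)] must therefore be regarded as an assumption.

The construction, given in Appendix A, turns the algorithm into a three-colour urn with cyclic reinforcement. This mechanism of non-convergence is familiar from Shapley (1964) [18]; for urns, see Costa and Jordan (2020) [4].

## Appendix A. Proof of technical results

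*Proof of Theorem 3.2.* Fix $i$ and define

$$\eta_0=\theta_i^0,\qquad \eta_t=(1-2\gamma_tf_i^t)\,\eta_{t-1}+2\gamma_tg_i^t.$$

Put $z_t=\theta_i^t-\eta_t$ and $d_t=z_t-z_{t-1}$. The bound in the proof of Theorem 3.1 used only G1 and (2.2). It thus applies to both $\theta_i^t$ and $\eta_t$, and (3.2) holds.

Now $\mathbb E(d_t\mid\mathcal F_{t-1})=-2\gamma_tf_i^tz_{t-1}$, so expanding the square gives

$$4\gamma_t\,\mathbb E(f_i^tz_{t-1}^2)\le\mathbb Ez_{t-1}^2-\mathbb Ez_t^2+B^2\gamma_t^2.$$

Hence $\sum_t\gamma_tf_i^tz_{t-1}^2<\infty$ a.s. On $\Omega_0\cap\{f_i>0\}$ this implies (3.3). The cube argument is pathwise, and gives $z_t\to0$ a.s. on that event.

On the same event, put $\ell=g_i/f_i$ and $\tau_t=2\gamma_tf_i^t$, and let $\varepsilon>0$. For large $t$ we have $0<\tau_t\le1$ and $|g_i^t/f_i^t-\ell|\le\varepsilon$, so

$$\big(|\eta_t-\ell|-\varepsilon\big)_+\le(1-\tau_t)\big(|\eta_{t-1}-\ell|-\varepsilon\big)_+.$$

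Since $\sum\tau_t=\infty$ and $\varepsilon$ is arbitrary, $\eta_t\to\ell$. Thus $\theta_i^t\to\ell$. When $f_i=0$, the derivative $\partial u/\partial\theta_i$ vanishes identically. This proves i).

For ii), boundedness and (2.2) give $|\theta_i^t-\theta_i^{t-1}|\le C\gamma_t\hat f_i(X^t)$ for a constant $C$. For an integer $N$, the event $G_t=\{\sum_{s\le t}\gamma_sf_i^s\le N\}$ belongs to $\mathcal F_{t-1}$. Therefore

$$\mathbb E\sum_t\mathbf 1_{G_t}|\theta_i^t-\theta_i^{t-1}|\le C\,\mathbb E\sum_t\mathbf 1_{G_t}\gamma_tf_i^t\le CN.$$

As $N$ is arbitrary, $\theta_i^t$ converges a.s. on $\{\sum_t\gamma_tf_i^t<\infty\}$. Together with i), this proves ii). ∎

*Proof of Proposition 4.1.* Regime indices are taken modulo 3.

*The model.* Let $n=7$, $y=0$ and $h=400$. Let $K$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $[-\frac34,\frac34]$, and be linear in between. Put $w=1/(nh)$ and $\gamma_t=\varepsilon/(4wt)$, where $\varepsilon\in(0,1]$ is chosen below. Consider the reference data

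$$(y_0^\circ,\dots,y_7^\circ)=(1000,\,0,\,11,\,20,\,30,\,-9,\,-20,\,-30).$$

The intervals $I_k=[y_k^\circ-2,\,y_k^\circ+2]$, $1\le k\le7$, are disjoint. Choose a smooth, positive, centred density $\Phi$ with Gaussian tails such that $\Phi(v)$ is proportional to $e^{9v}$ on $I_3$ and is constant on each other $I_k$.

Take the stationary model (1.1) with any smooth bounded $r_i$ and any positive doubly stochastic $A$. The vector $Y_{0:7}$ has a positive density, so every neighbourhood of $y^\circ$ has positive probability. From now on, assume $|Y_k-y_k^\circ|\le\frac12$ for all $k$.

*Reduction to an urn.* Start from $X^0=(1,2,3,1,2,3,1)$. Call a path cyclic if $x_{k+1}=x_k+1$ for all $k$. Each of the three cyclic paths makes each transition $i\to i+1$ twice. By induction, $A^t=A^0$ and every $X^t$ is cyclic. The factors involving $\lambda$ and $A^{t-1}$ in (4.1) are the same for the three paths. We label $X^t$ by $J_t=X_2^t$.

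At each of the points $y,Y_1,\dots,Y_6$, the weights are $w_1=0$ and $w_2=\dots=w_7=w$. These points therefore share the same iterate $\theta^t$. Put $v_l=(Y_{2+l}+Y_{5+l})/2$ for $l=0,1,2$. Then $\hat f_i(X^t)=2w$ and $\hat g_i(X^t)=2wv_{i-J_t}$.

Let $V$ be the circulant matrix $(v_{i-j})$, which is the identity $I$ for the reference data. Let $S$ be the probability simplex in $\mathbb R^3$, with vertices $\delta_1,\delta_2,\delta_3$ and centre $c$. Recursion (3.1) becomes

$$\theta^t=Vq^t,\qquad q^0=\delta_{J_0},\qquad q^t=q^{t-1}+\frac\varepsilon t\,(\delta_{J_t}-q^{t-1})\in S.$$

At the point $Y_0$ only $w_1$ is nonzero, and the iterates stay between $0$ and $Y_1$. Thus all iterates, at all these points, have coordinates in $[-\frac12,\frac32]$. The $k$-th residual in (4.1) therefore lies in $I_k$, and only the factor $k=3$ depends on the path. It follows that

$$\mathbb P(J_t=j\mid\mathcal F_{t-1})=\pi_j(\theta^{t-1}),\qquad \pi_j(\theta)=\frac{e^{-9\theta_{j+1}}}{\sum_le^{-9\theta_l}}.$$

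So $\mathbb E(q^t-q^{t-1}\mid\mathcal F_{t-1})=(\varepsilon/t)H_V(q^{t-1})$, where $H_V(q)=\pi(Vq)-q$.

*The mean field.* Since $V$ is circulant, $H_V(c)=0$. A zero $q$ of $H_I$ satisfies $q_j=\phi(q_{j+1})$, where $\phi(s)=e^{-9s}/\sum_le^{-9q_l}$. Each $q_j$ is then the unique fixed point of the decreasing map $\phi\circ\phi\circ\phi$, so $q=c$. Moreover, if $\xi_1+\xi_2+\xi_3=0$, then

$$\langle\xi,DH_I(c)\xi\rangle=-3\sum_j\xi_j\xi_{j+1}-|\xi|^2=\tfrac12|\xi|^2.$$

By continuity of $DH_V(q)$ in $(V,q)$, there is $\rho\in(0,\frac12)$ such that, for $V$ near $I$,

$$\langle q-c,H_V(q)\rangle\ge\tfrac14|q-c|^2\qquad\text{for } q\in S,\ |q-c|\le\rho. \tag{A.1}$$

By compactness, for $V$ near $I$ the field $H_V$ has no zero in $\{q\in S:|q-c|\ge\rho\}$. We restrict the data to a neighbourhood of $y^\circ$ on which both properties hold and $V$ is invertible. There $c$ is the only zero of $H_V$ in $S$.

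*Convergence to the centre is unlikely.* The function $L(q)=(1-|q-c|^2/\rho^2)_+^3$ is $C^2$, with $L(c)=1$ and $L(q^0)=0$. By (A.1), $\langle\nabla L,H_V\rangle\le0$ on $S$. Taylor's formula gives

$$\mathbb EL(q^t)\le\mathbb EL(q^{t-1})+C\varepsilon^2/t^2,$$

where $C$ depends only on $\rho$. Choose $\varepsilon$ with $2C\varepsilon^2\le\frac12$. Then $\mathbb EL(q^t)\le\frac12$ for all $t$, and Fatou's lemma gives $\mathbb P(q^t\to c)\le\frac12$.

*No other limit is possible.* Hardy's Tauberian theorem [12, Theorem 63] states that a real sequence with increments $O(1/t)$ converges whenever its Cesàro means do. So on the event that $\bar\theta^t$ converges, $\theta^t$ converges too, and $q^t$ tends to some $q\in S$. The restoration probabilities then converge, with $f_i=2w$ and $g_i/f_i=(V\pi(Vq))_i$.

By Theorem 3.2 i), $Vq=V\pi(Vq)$ a.s. on this event. Hence $H_V(q)=0$ and $q=c$. The bounded sequence $\bar\theta^t$ therefore converges with probability at most $\frac12$. ∎
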